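\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\pf}{\noindent\textsl{Proof}:\ }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Efficient Likelihood Estimation in Mixture Models under an Arbitrary Observation Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
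\maketitle

\begin{abstract}
We study the estimation of the component distributions of a mixture whose mixing proportions are known and may vary among subjects. The response may be censored, partly missing, measured with error, or degraded by any other mechanism. We assume that the component densities are positive on a cube in $\RR^d$ and have Sobolev smoothness greater than $d$, and we impose no regularity condition on the mechanism. We maximize the log-likelihood minus a quadratic penalty that does not change with the sample size. This one estimator is asymptotically efficient for every linear functional with a finite information bound. For every identified linear functional, including those that cannot be estimated at the root-$n$ rate, its asymptotic risk is within a factor $1.25$ of the local minimax risk, and the usual Wald and likelihood ratio intervals have at least their nominal coverage in the limit. When the densities are identifiable, the estimates are genuine densities with probability tending to one. If the proportions or the mechanism also depend smoothly on a Euclidean parameter with nonsingular efficient information, then consistent roots of the likelihood equations exist, and all of them are efficient. None of these results requires a least favourable direction to exist.
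\end{abstract}

\noindent{\bf Running title:} Efficient Likelihood Estimation in Mixture Models.

\section{Introduction}

Suppose that a population consists of $M\ge1$ subpopulations with probability density functions (pdfs) $f_1,\ldots,f_M$ on $S_x=[0,1]^d$. Each subject has a vector $\balpha=(\alpha_1,\ldots,\alpha_M)^\top$ of membership probabilities, a label $J$ with $P(J=j\,|\,\balpha)=\alpha_j$, and a response $X$ drawn from $f_J$. Thus
\begin{equation}\label{model}
X\,|\,\balpha\ \sim\ \sum_{j=1}^M\alpha_jf_j(x).
\end{equation}
The label is hidden, and often part of the response is hidden too. We therefore take the data to be independent copies $Y_1,\ldots,Y_n$ of a variable $Y$, with values in any measurable space, that is generated from $(\balpha,J,X)$ by a Markov kernel. Neither this kernel nor the law of $\balpha$ depends on $f=(f_1,\ldots,f_M)$. We call the two together the \emph{observation mechanism}. Our aim is to estimate $f$ and its functionals without losing information.

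The basic case $Y=(X,\balpha)$ occurs in genetic studies where only genotype probabilities are available. In kin-cohort studies $X$ is an age at onset and is usually censored. Even for $M=1$, the setup contains interval censoring, multivariate censoring, nonmonotone missing data and deconvolution.

Work on model (\ref{model}) has pursued two goals: the estimates should be efficient, and they should be proper distributions. Ma and Wang (2012) found that the nonparametric maximum likelihood estimators of the cumulative distribution functions (cdfs) are inefficient or inconsistent, and derived efficient estimators from influence functions instead. Wang et al.\ (2012) treated right censoring by estimating equations. Such estimates need not be monotone, and Qin et al.\ (2014) restored monotonicity by means of a binomial likelihood. The weighted least squares density estimates of Ma et al.\ (2011) can be negative. Yu, Li and Qin (2014) obtained proper densities by maximizing the smoothed likelihood of Eggermont and LaRiccia (1995). For $Y=(X,\balpha)$, $d=1$ and bandwidth $h$, they bounded the $L_1$ error by
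\begin{equation}\label{ylq}
O_p(h^{1/2})+O_p(n^{-1/2+\vartheta}h^{-1/2})\qquad\mbox{for every }\vartheta>0.
\end{equation}
Their simulations suggest that a regularized likelihood uses the data better than least squares, but (\ref{ylq}) gives neither a limit law nor efficiency. Du Roy de Chaumaray et al.\ (2025) obtained rates for the smoothed likelihood in mixtures of product densities.

The same question arises for incomplete data in general. Van der Vaart (1991) showed that a finite information bound is necessary for regular root-$n$ estimation. That a likelihood method attains the bound has mostly been proved one model at a time. Examples are van der Laan (1996) for bivariate censoring, Geskus and Groeneboom (1999) for interval censoring, van der Vaart (1996) for several semiparametric mixtures, and Nickl (2007) for direct observations. General theorems, such as those of Shen (1997) and Murphy and van der Vaart (2000), require a least favourable direction that is well behaved or can be approximated accurately enough. This direction solves an equation that is often ill posed. It need not exist even when the bound is finite, and its regularity depends on the mechanism.

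In this paper we show that no condition of this kind is needed when the components are smooth and positive. We replace the bandwidth of the smoothed likelihood by a \emph{fixed} quadratic penalty. For every observation mechanism, the resulting estimator has the following properties.
\begin{enumerate}
\item It is efficient for every linear functional with a finite information bound. The necessary condition above is thus also sufficient, and one estimator serves for all functionals.
\item For every identified linear functional, its asymptotic risk is within a factor $1.25$ of the local minimax risk, whatever the rate of that risk may be.
\item The observed information and the likelihood ratio give asymptotically valid confidence intervals. The user need not know whether the functional is root-$n$ estimable.
\end{enumerate}
We also prove efficiency for an additional Euclidean parameter. As with any likelihood method, a noninformative censoring or missingness distribution does not have to be known or modelled. To our knowledge, these are the first such results that hold for all mechanisms. In the setting of (\ref{ylq}), with known support, they give efficient cdf estimates from proper densities whose $L_1$ error is $O_p(n^{-3/8})$; the best rate in (\ref{ylq}) is about $n^{-1/4}$.

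Several of our ingredients are known. Penalized density estimation is due to Good and Gaskins (1971), and Hilbert norm penalties on the density itself to de Montricher et al.\ (1975). Penalized likelihood estimators were linearized by Cox and O'Sullivan (1990) and Shang and Cheng (2013), under conditions that relate the information operator to the penalty. In \emph{linear} models with additive noise, a fixed penalty is known to give minimax linear estimates of linear functionals (Li 1982; Donoho 1994). It can also give efficiency under weak conditions on the functional; see Knapik et al.\ (2011) for Gaussian inverse problems and Hirshberg et al.\ (2019) for regression with missing outcomes. Our standard errors are analogues of those of Wahba (1983). Juditsky and Nemirovski (2009) constructed nearly minimax estimators in fully specified convex models, with a separate optimization for each functional. Our contribution is to show that the nonlinearity of the likelihood is negligible on the scale of every functional at once, however ill posed the mechanism is. The key step is Lemma \ref{lem-lev}, a bound on the leverages of the observations that uses nothing about the mechanism.

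Section \ref{sec-est} defines the estimator, and Section \ref{sec-alg} gives an algorithm for it. Section \ref{sec-asy} states the main results. Section \ref{sec-par} adds a Euclidean parameter, and Section \ref{sec-ex} treats examples. The technical conditions and the proofs are in the Appendices.

\section{Maximum Penalized Likelihood Estimation}\label{sec-est}

We regard $f$ as a function of $z=(j,x)\in\{1,\ldots,M\}\times S_x$, and write $\one$ for the vector of uniform densities. Let $\nu$ be the law of $Y$, and let $\kappa_y$ be the conditional law of $(J,X)$ given $Y=y$, both computed under $f=\one$. The law of $(\balpha,J,X,Y)$ under $f$ has density $f_J(X)$ relative to its law under $\one$. Hence $Y$ has the $\nu$-density
\begin{equation}\label{pf}
p_f(y)=\kappa_yf:=\int f(z)\,\kappa_y(dz).
\end{equation}
For $Y=(X,\balpha)$ this is $\sum_j\alpha_jf_j(X)$. If noninformative censoring reveals only that $X$ lies in a set $D$ of positive volume, it is $|D|^{-1}\sum_j\alpha_j\int_Df_j$. If some coordinates of $X$ are missing at random, they are integrated out. Our estimator uses only $\kappa_{Y_1},\ldots,\kappa_{Y_n}$. The measure $\nu$, which carries the laws of $\balpha$ and of the censoring, may be unknown.

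Fix $s>d$, let $H^s(S_x)$ be the $L_2$-Sobolev space of order $s$, and put
\[
\HH=\Big\{v=(v_1,\ldots,v_M):\ v_j\in H^s(S_x),\ \int v_j=0\mbox{ for all }j\Big\},\qquad \cC=\one+\HH .
\]
Let $\|\cdot\|$ be any Hilbert norm on $\HH$ equivalent to the Sobolev norm, with inner product $\ip{\cdot}{\cdot}$. For $d=1$ one may take $\|v\|^2=\sum_j\int\{(v_j')^2+(v_j'')^2\}$. We define
\begin{equation}\label{def-ln}
l_n(f)=\sum_{i=1}^n\log p_f(Y_i)-\frac12\|f-\one\|^2,\qquad
\widehat f=(\widehat f_1,\ldots,\widehat f_M)=\mathop{\rm argmax}_{f\in\cC}\,l_n(f),
\end{equation}
where $\log u=-\infty$ for $u\le0$. The function $l_n$ is strictly concave where it is finite. The norm is chosen once and does not depend on $n$.

The following informal comparison motivates (\ref{def-ln}); it is not used in the proofs. The smoothed likelihood replaces each $f_j$ by $\exp(K_h*\log f_j)$, where $K_h$ is a kernel with bandwidth $h$. Apart from boundary effects, this removes a mass proportional to $h^2\int(f_j')^2/f_j$, so it acts as a roughness penalty of weight $nh^2$. The bound (\ref{ylq}) is smallest when this weight is about constant. In (\ref{def-ln}) we keep the weight constant, and make the penalty quadratic and of higher order.

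\section{The Majorization-Minimization Algorithm}\label{sec-alg}

Problem (\ref{def-ln}) reduces to one in $n$ positive weights. Let $k_i\in\HH$ be defined by $\ip{k_i}{v}=\kappa_{Y_i}v$ for all $v\in\HH$, and let $\mathbf K$ be the matrix with entries $\ip{k_i}{k_l}$. For $c\in(0,\infty)^n$ put
\[
\Phi(c)=\frac12c^\top\mathbf Kc+\sum_{i=1}^n(c_i-\log c_i).
\]
Choose $\lambda>0$ no smaller than the largest eigenvalue of $\mathbf K$, and define the updating operator
\[
\cG(c)_i=\frac{\sqrt{r_i^2+4\lambda}-r_i}{2\lambda},\qquad r_i=1+(\mathbf Kc)_i-\lambda c_i .
\]

\begin{theorem}\label{thm-alg}
The function $\Phi$ has a unique minimizer $\widehat c$, and the unique solution of (\ref{def-ln}) satisfies
\begin{equation}\label{rep}
\widehat f=\one+\sum_{i=1}^n\widehat c_ik_i,\qquad \widehat c_i=1/p_{\widehat f}(Y_i).
\end{equation}
From any positive initial value, the iterates of $\cG$ do not increase $\Phi$ and converge to $\widehat c$.
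\end{theorem}

Suppose for example that $Y=(X,\balpha)$ and that $\|v\|^2$ is a sum of identical squared norms of the $v_j$, with reproducing kernel $K$. Then (\ref{rep}) is the weighted kernel estimate $\widehat f_j(x)=1+\sum_i\widehat c_i\alpha_{i,j}K(x,X_i)$.

\section{Asymptotic Properties for $(\widehat f_1,\ldots,\widehat f_M)$}\label{sec-asy}

Let $f_0$ be the true value, with law $P_0$, expectation $E_0$ and density $p_0=p_{f_0}$. This section uses only Conditions 1 and 2 in Appendix B. They say that $s>d$, and that $f_0$ belongs to $\cC$ and is positive. The observation mechanism is fixed but arbitrary.

The score operator $A:\HH\to L_2(P_0)$ and its representer $a(y)\in\HH$ are given by
\[
Av(y)=\frac{\kappa_yv}{p_0(y)}=\ip{a(y)}{v}.
\]
The null space $\HH_0$ of $A$ consists of the directions that leave the law of $Y$ unchanged. Let $\HH_1$ be its orthogonal complement, and let $f_*-\one$ be the projection of $f_0-\one$ onto $\HH_1$. We say that $f$ is \emph{identifiable} if $\HH_0=\{0\}$; in that case $f_*=f_0$. The penalized information operator and its norm are
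\[
\Omega_n=I+nA^*A,\qquad \|v\|_n^2=\ip{v}{\Omega_nv}=\|v\|^2+nE_0(Av)^2 .
\]
We first show that $\widehat f$ is asymptotically linear in this norm.

\begin{theorem}\label{thm-lin}
Under Conditions 1 and 2,
\[
\Big\|\widehat f-f_*-\Omega_n^{-1}\sum_{i=1}^na(Y_i)\Big\|_n=o_p(1)
\qquad\mbox{and}\qquad\|\widehat f-f_*\|_\infty=o_p(1).
\]
\end{theorem}

Each $\widehat f_j$ integrates to one. If $f$ is identifiable, then all the $\widehat f_j$ are positive with probability tending to one. In that case one may add the constraint $f\ge0$ to (\ref{def-ln}), which gives pdfs in every sample and changes none of the asymptotic results.

Next we consider functionals. Let $\cT$ be the set of bounded linear functionals $T$ on $\{H^s(S_x)\}^M$ that are \emph{identified}, meaning that $T$ vanishes on $\HH_0$, and that do not vanish on all of $\HH$. Moments, cdf values, density values and derivatives of order less than $s-d/2$ are all bounded linear functionals. For $T\in\cT$, let $t\in\HH_1$ satisfy $T(v)=\ip tv$ on $\HH$, and define
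\begin{equation}\label{sigma}
\sigma_n^2(T)=\ip{t}{\Omega_n^{-1}t}=\sup_{v\ne0}\frac{T(v)^2}{\|v\|_n^2}.
\end{equation}
We estimate this quantity from the observed information $\widehat\Omega=I+\sum_i\widehat c_i^{\,2}k_i\otimes k_i$, where $(u\otimes v)w=\ip vw u$. By the Woodbury formula, with $\mathbf t=(T(k_1),\ldots,T(k_n))^\top$,
\[
\widehat\sigma^2(T):=\ip{t}{\widehat\Omega^{-1}t}=\|t\|^2-\mathbf t^\top\{\mathbf K+{\rm diag}(\widehat c_i^{\,-2})\}^{-1}\mathbf t .
\]
The likelihood ratio statistic at the true value of $T$ is
\[
\LR(T)=2\big[l_n(\widehat f)-\sup\{l_n(f):f\in\cC,\ T(f)=T(f_0)\}\big].
\]

\begin{theorem}\label{thm-inf}
Assume Conditions 1 and 2. For any sequence $T_n\in\cT$ with representers $t_n$, put $u_n=\Omega_n^{-1}t_n/\sigma_n(T_n)$ and $Z_n=\sum_iAu_n(Y_i)$. Then
\[
\frac{T_n(\widehat f)-T_n(f_0)}{\sigma_n(T_n)}=Z_n+o_p(1),\qquad
\frac{\widehat\sigma(T_n)}{\sigma_n(T_n)}=1+o_p(1),\qquad \LR(T_n)=Z_n^2+o_p(1).
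\]
The variable $Z_n$ has mean zero and variance $\gamma_n^2\le1$. It converges in law to $N(0,\gamma^2)$ along any subsequence on which $\gamma_n\to\gamma$. Consequently, for every $z>0$,
\[
\liminf_{n\to\infty}\,\inf_{T\in\cT}P_0\big\{|T(\widehat f)-T(f_0)|\le z\,\widehat\sigma(T)\big\}\ge P\{|N(0,1)|\le z\},
\]
and the same holds for the events $\{\LR(T)\le z^2\}$.
\end{theorem}

This coverage statement is uniform over functionals at a fixed $f_0$. The next theorem shows that no estimator can do much better than $\sigma_n(T)$, even if the mechanism is completely known. For $B>0$ let
\[
\cF_n(B)=\{f_0+v:\ v\in\HH_1,\ \|v\|\le1,\ nE_0(Av)^2\le B^2\}.
\]
For large $n$ this set consists of vectors of positive pdfs. The normalized maximum risk of an estimator $\widetilde T$ of $T_n(f)$ is
\[
\mathcal R_{n,B}(\widetilde T)=\sup_{f\in\cF_n(B)}E_f\min\Big[\frac{\{\widetilde T-T_n(f)\}^2}{\sigma_n^2(T_n)},\ 4B^2\Big].
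\]

\begin{theorem}\label{thm-mm}
Assume Conditions 1 and 2. For every sequence $T_n\in\cT$ and every $B>0$,
\[
\limsup_{n\to\infty}\mathcal R_{n,B}\{T_n(\widehat f)\}\le1,\qquad
\liminf_{n\to\infty}\,\inf_{\widetilde T}\mathcal R_{n,B}(\widetilde T)\ge\frac{0.8}{1+B^{-2}} .
\]
\end{theorem}

Letting $B\to\infty$ gives the factor $1.25$. This constant refers to the unit ball of the norm used in the penalty. Another equivalent norm changes $\sigma_n(T)$ by a bounded factor only, so the rate is optimal for every choice.

Last, we come to efficiency. The information bound for $T$ is
\[
\sigma_*^2(T)=\sup_{v\in\HH_1,\,v\ne0}\frac{T(v)^2}{E_0(Av)^2}\in(0,\infty].
\]
Let $\Pi$ be the orthogonal projection of $L_2(P_0)$ onto the tangent space, which is the closure of $A\HH$. If $\sigma_*(T)<\infty$, there is a unique $\psi_T$ in the tangent space with $T(v)=E_0(\psi_TAv)$ for all $v\in\HH$. This is the efficient influence function, and $E_0\psi_T^2=\sigma_*^2(T)$ (Bickel et al.\ 1993). By (\ref{A-bound}) below, $A$ is bounded for the $L_2$ norm, in which $\HH$ is dense among vectors of functions with integral zero. The tangent space is therefore the same as in the model with no smoothness restriction.

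\begin{theorem}\label{thm-eff}
Assume Conditions 1 and 2, and let $T\in\cT$.
\begin{itemize}
\item[(a)] If $\sigma_*(T)<\infty$, then
\[
\sqrt n\{T(\widehat f)-T(f_0)\}=\frac1{\sqrt n}\sum_{i=1}^n\psi_T(Y_i)+o_p(1).
\]
Moreover $n\widehat\sigma^2(T)\to\sigma_*^2(T)$ in probability, and $\LR(T)\to\chi^2_1$ in law.
\item[(b)] If $\sigma_*(T)=\infty$, then for any $B>0$ no estimator of $T(f)$ is root-$n$ consistent uniformly over $\cF_n(B)$.
\item[(c)] Let $\cT_0\subset\cT$ consist of functionals with finite bounds. Suppose that the $L_2(P_0)$ covering numbers $N(\epsilon)$ of $\{\psi_T:T\in\cT_0\}$ satisfy $\int_0^1\log N(\epsilon)\,d\epsilon<\infty$. Then $\sqrt n\{T(\widehat f)-T(f_0)\}$ converges weakly in $\ell^\infty(\cT_0)$ to a centered Gaussian process with covariance $E_0(\psi_T\psi_{T'})$.
\end{itemize}
\end{theorem}

Part (a) does not ask that $\psi_T=Av$ for some $v$, or that $\psi_T$ be approximable by such scores at any rate. The reason is that the penalty shifts the linearized estimate of $T$ by at most $\sigma_n(T)\|\Omega_n^{-1/2}(f_*-\one)\|$. The last factor tends to zero and does not involve $T$.

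\begin{remark}
For direct observations the effective number of parameters is of order $n^{d/(2s)}$. Thus $s>d$ is the familiar requirement that its square be $o(n)$ (Portnoy 1988). We do not claim that this threshold is the best possible. Some restriction on $f_0$ is to be expected for methods that ignore the missingness distribution (Robins and Ritov 1997). Our results do not cover densities that vanish or have unknown support, and we make no efficiency claim for the smoothed likelihood estimator itself.
\end{remark}

\section{Unknown Parameters in the Proportions or the Mechanism}\label{sec-par}

The proportions may be known only up to a parameter, such as an allele frequency. The mechanism may also contain parameters, as in a regression on a covariate $X$ that is missing, mismeasured or latent. Let the mechanism depend on $\beta$ in an open subset of $\RR^q$, with true value $\beta_0$. Compute $\nu$ and $\kappa_y$ at some reference value of $\beta$. Suppose that, for $f=\one$, the law of $(Y,J,X)$ at $\beta$ has a known positive density $m_\beta(y,z)$ relative to its law at the reference value. Then $Y$ has the $\nu$-density
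\[
p_{\beta,f}(y)=\int m_\beta(y,z)f(z)\,\kappa_y(dz),
\]
and we define $l_n(\beta,f)$ by using $p_{\beta,f}$ in (\ref{def-ln}).

Let $A$, $\Pi$ and $\psi_T$ refer to the model in which $\beta=\beta_0$ is known. The score for $\beta$, the efficient score and the efficient information are
\[
\dot\ell=\partial_\beta\log p_{\beta,f_0}\big|_{\beta=\beta_0},\qquad \widetilde\ell=\dot\ell-\Pi\dot\ell,\qquad \widetilde I=E_0(\widetilde\ell\,\widetilde\ell^{\,\top}).
\]
Condition 3 in Appendix B is a Cram\'er-type smoothness condition in $\beta$. Condition 4 asks that $f$ be identifiable at $\beta_0$ and that $\widetilde I$ be nonsingular.

Since $l_n(\beta,f)$ need not be concave, we state the result for roots, as in the parametric theory. A \emph{consistent root} is a random sequence $(\widetilde\beta,\widetilde f)$ with $\widetilde f\in\cC$ such that $|\widetilde\beta-\beta_0|+\|\widetilde f-f_0\|_\infty=o_p(1)$ and, with probability tending to one, the derivative of $l_n$ vanishes at $(\widetilde\beta,\widetilde f)$.

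\begin{theorem}\label{thm-par}
Assume Conditions 1--4. There is a consistent root that is a local maximizer of $l_n$ with probability tending to one. Every consistent root satisfies
\[
\sqrt n(\widetilde\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\widetilde I^{-1}\widetilde\ell(Y_i)+o_p(1)
\]
and, for every $T\in\cT$ with $\sigma_*(T)<\infty$,
\[
\sqrt n\{T(\widetilde f)-T(f_0)\}=\frac1{\sqrt n}\sum_{i=1}^n\big\{\psi_T-E_0(\psi_T\dot\ell^\top)\widetilde I^{-1}\widetilde\ell\,\big\}(Y_i)+o_p(1).
\]
\end{theorem}

The summands are the efficient influence functions in the joint model. When there are several roots, one may take a root whose distance from a consistent preliminary estimate is within $1/n$ of the smallest. The theorem does not assert that the global maximizer is consistent.

\section{Examples}\label{sec-ex}

We begin with mechanisms under which $X$ is sometimes seen exactly. Call an observation \emph{complete} if $p_f(Y)=\balpha^\top f(X)$ for all $f\in\cC$. Let $\widehat F_j$ and $F_{0,j}$ be the cdfs of $\widehat f_j$ and $f_{0,j}$.

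\begin{corollary}\label{cor}
Assume Conditions 1 and 2. Suppose that $E(\balpha\balpha^\top)$ is nonsingular and that $P_0(\mbox{complete}\,|\,X,\balpha)$ is bounded away from zero. Then $f$ is identifiable, the processes $\sqrt n(\widehat F_j-F_{0,j})$ converge jointly in $\ell^\infty(S_x)$ to the efficient Gaussian limit, and
\[
\|\widehat f_j-f_{0,j}\|_{L_2}=O_p\big(n^{-1/2+d/(4s)}\big),\qquad j=1,\ldots,M.
\]
\end{corollary}

The corollary applies to multivariate censoring and to coordinates missing at random in nonmonotone patterns. The missingness probabilities may be unknown and discontinuous.

For $Y=(X,\balpha)$, $d=1$ and $s=2$, its hypotheses follow from Conditions 3 and 4 of Yu, Li and Qin (2014), and the rate is $n^{-3/8}$. This is slower than the minimax $L_2$ rate $n^{-2/5}$; the optimality proved here concerns linear functionals. For $Y=(X,\balpha)$ the influence function is also explicit. Put $\mathbf Q(x)=E[\balpha\balpha^\top/\{\balpha^\top f_0(x)\}]$. Then $E_0(Au\,Av)=\int u^\top\mathbf Qv$, so for $T(f)=\int\phi^\top f$ with $\phi\in L_2$,
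\[
\psi_T(x,\balpha)=\frac{\balpha^\top\mathbf Q(x)^{-1}\{\phi(x)-\mu\}}{\balpha^\top f_0(x)},\qquad
\mu=\Big(\int\mathbf Q^{-1}\Big)^{-1}\int\mathbf Q^{-1}\phi .
\]

In our second example $X$ is never seen exactly. Let $M=d=1$. Each subject is inspected at a random finite number of times, independent of $X$, and $Y$ records these times and the interval that contains $X$. Suppose that the first time $U$ has a density $g$. Since $Av(Y)=E_0\{v(X)/f_0(X)\,|\,Y\}$, conditioning on $(U,I\{X\le U\})$ and Jensen's inequality give
\[
E_0(Av)^2\ge\int_0^1\frac{(\int_0^uv)^2}{F_0(u)\{1-F_0(u)\}}\,g(u)\,du .
\]
For $T(f)=\int\phi f$ with $\phi$ continuously differentiable and not constant, integration by parts and the Cauchy--Schwarz inequality yield $\sigma_*^2(T)\le\int(\phi')^2F_0(1-F_0)/g$. Whenever this integral is finite, $T$ is identified and $T(\widehat f)$ is efficient for the full inspection scheme. The inspection times need not be separated or have a smooth joint law.

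Finally, if $X$ is observed with additive noise of known law, cdf and density values typically have infinite information bounds. Theorems \ref{thm-inf} and \ref{thm-mm} apply to them whenever they are identified, with no assumption on the decay of the characteristic function of the noise.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of Theorem \ref{thm-alg}}

The matrix $\mathbf K$ is positive semidefinite. Hence $\Phi$ is strictly convex, and its sublevel sets are compact subsets of $(0,\infty)^n$. It has a unique minimizer $\widehat c$, characterized by
\begin{equation}\label{kkt}
1+(\mathbf K\widehat c)_i=1/\widehat c_i,\qquad i=1,\ldots,n.
\end{equation}
For $f=\one+\sum_i\widehat c_ik_i$, the left side of (\ref{kkt}) is $p_f(Y_i)$. So $l_n(f)$ is finite, and its gradient $\sum_ik_i/p_f(Y_i)-(f-\one)$ is zero. Strict concavity gives (\ref{rep}).

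For fixed $c$, consider the function $c'\mapsto\Phi(c')+\frac12(c'-c)^\top(\lambda I-\mathbf K)(c'-c)$. It majorizes $\Phi$, agrees with it at $c$, and is $\lambda$-strongly convex. Its $i$th partial derivative is $\lambda c_i'+r_i-1/c_i'$, so its minimizer is $\cG(c)$. Therefore
\[
\Phi(c)-\Phi\{\cG(c)\}\ge\frac\lambda2|\cG(c)-c|^2 .
\]
The iterates stay in a compact set and their increments tend to zero. Since $\cG$ is continuous, every limit point is a fixed point. A fixed point satisfies (\ref{kkt}), and so equals $\widehat c$. \epf

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Proof of Theorems \ref{thm-lin}--\ref{thm-par} and Corollary \ref{cor}}

\subsection*{Technical Conditions}

\begin{itemize}
\item[]\underline{Condition 1}: $s>d$, and $\|\cdot\|$ is a fixed Hilbert norm on $\HH$ equivalent to the Sobolev norm of order $s$.
\item[]\underline{Condition 2}: $f_0\in\cC$ and $c_0:=\min_{j,x}f_{0,j}(x)>0$.
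\item[]\underline{Condition 3}: On a neighbourhood of $\beta_0$, $\log m_\beta(y,z)$ is three times continuously differentiable in $\beta$. Its partial derivatives of orders one to three are bounded in absolute value, uniformly in $\beta$ and $z$, by a function $G(y)\ge1$ with $E_0e^{\epsilon G}<\infty$ for some $\epsilon>0$.
\item[]\underline{Condition 4}: At $\beta=\beta_0$ we have $\HH_0=\{0\}$, and $\widetilde I$ is nonsingular.
\end{itemize}
Conditions 3 and 4 are used only for Theorem \ref{thm-par}.

\subsection*{Preliminary preparation}

We write $C$ for constants that do not depend on $n$, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. Probabilities are outer probabilities where necessary. If $\HH_1=\{0\}$, then $\widehat f=f_*=\one$ almost surely and $\cT$ is empty, so we exclude this case.

Let $\WW$ be the Hilbert space defined like $\HH$ with $s/2$ in place of $s$.

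\begin{lemma}\label{lem-emb}
The embedding $\HH\to\WW$ is Hilbert--Schmidt, and $\|v\|_\infty\le C\|v\|_\WW$ on $\WW$. The $m$th singular value of the embedding of $\HH$ in $L_2$ is $O(m^{-s/d})$.
\end{lemma}

\pf Up to equivalence of norms, $H^r(S_x)$ is the space of restrictions of periodic $H^r$ functions on a larger cube, with the quotient norm. The extension of least norm is linear and bounded, so it suffices to treat periodic spaces. There the embedding $H^s\to H^r$ is diagonal in the Fourier basis, with entries of order $(1+|k|)^{r-s}$, $k\in\mathbb Z^d$. Taking $r=0$ gives the last claim. The first claim holds because $\sum_k(1+|k|)^{-s}<\infty$. The same series and the Cauchy--Schwarz inequality show that functions in $H^{s/2}$ have absolutely summable Fourier coefficients, which gives the second. \epf

Under $f=\one$, $X$ is uniform and independent of $J$. Hence $\int\kappa_yv\,\nu(dy)=\sum_jE(\alpha_j)\int v_j$ for bounded $v$. Each $\kappa_y$ is a probability measure, so $c_0\le p_0\le\|f_0\|_\infty$, and for $v\in\HH$,
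\begin{equation}\label{A-bound}
E_0Av=0,\qquad |Av(y)|\le\|v\|_\infty/c_0,\qquad E_0(Av)^2\le\|v\|_{L_2}^2/c_0 .
\end{equation}

Testing against a countable dense subset of $\HH_0$ shows that $a(Y)\in\HH_1$ almost surely. Since $k_i=p_0(Y_i)a(Y_i)$, we have $\widehat f\in f_*+\HH_1$ and $p_{f_*}(Y_i)=p_0(Y_i)$ almost surely. The operators $\Omega_n$ and $\widehat\Omega$ leave $\HH_1$ invariant, and from now on we restrict them to $\HH_1$. There $A^*A$ is injective, so the spectral theorem gives
\begin{equation}\label{strong}
\|\Omega_n^{-1/2}v\|\to0\qquad\mbox{for every }v\in\HH_1 .
\end{equation}

We standardize the scores by putting
\[
b_i=\Omega_n^{-1/2}a(Y_i),\qquad \xi=\sum_{i=1}^nb_i,\qquad \widehat V=\sum_{i=1}^nb_i\otimes b_i,\qquad V=E_0\widehat V=I-\Omega_n^{-1}.
\]
The $b_i$ are independent and centered, $\xi$ has covariance operator $V$, and $0\le V\le I$. Taking inner products with a unit vector and using the Cauchy--Schwarz inequality, we get, for $\phi\in L_2(P_0)$ and real numbers $\theta_i$,
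\begin{equation}\label{bessel}
\|nE_0\{\phi(Y_1)b_1\}\|^2\le nE_0\phi^2,\qquad
\Big\|\sum_i\theta_ib_i\Big\|^2\le\|\widehat V\|_\op\sum_i\theta_i^2 .
\end{equation}

Let $\iota:\HH_1\to\WW$ be the embedding, $R_n=\iota\Omega_n^{-1/2}$ and $\rho_n=\|R_n\|_\HS$. The next lemma controls the leverages $\|b_i\|^2$.

\begin{lemma}\label{lem-lev}
We have $\rho_n\to0$, $E_0\|R_n\xi\|_\WW^2\le\rho_n^2$, and
\begin{equation}\label{sup-bound}
\|v\|_\infty\le C\|v\|_\WW\le C\rho_n\|v\|_n\qquad\mbox{for }v\in\HH_1 .
\end{equation}
Moreover $\|b_1\|\le C\rho_n$ almost surely, and
\begin{equation}\label{lev}
nE_0\|b_1\|^4\le C\rho_n^2,\qquad \tr V\le C\sqrt n\,\rho_n .
\end{equation}
\end{lemma}

\pf For an orthonormal basis $(e_m)$ of $\WW$, $\rho_n^2=\sum_m\|\Omega_n^{-1/2}\iota^*e_m\|^2$. Each term tends to zero by (\ref{strong}). It is at most $\|\iota^*e_m\|^2$, which is summable by Lemma \ref{lem-emb}. Thus $\rho_n\to0$. Inequality (\ref{sup-bound}) follows from $\iota v=R_n\Omega_n^{1/2}v$. Also,
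\[E_0\|R_n\xi\|_\WW^2=nE_0\|R_nb_1\|_\WW^2=\tr(R_nVR_n^*)\le\rho_n^2 .
\]
By (\ref{A-bound}), simultaneously for all $w\in\HH_1$,
\[
|\ip{b_1}{w}|=|A(\Omega_n^{-1/2}w)(Y_1)|\le C\|R_nw\|_\WW .
\]
Now take $w=b_1$, to get $\|b_1\|^2\le C\|R_nb_1\|_\WW$. This implies $\|b_1\|\le C\rho_n$. Squaring it and taking expectations gives the first bound in (\ref{lev}). The second follows from $\tr V=nE_0\|b_1\|^2\le(n\cdot nE_0\|b_1\|^4)^{1/2}$. \epf

\begin{lemma}\label{lem-mom}
The expectations of $\|\widehat V-V\|_\HS^2$, $\|(\widehat V-V)\xi\|^2$ and $\sum_i\ip{b_i}{\xi}^4$ are all at most $C\rho_n^2$.
\end{lemma}

\pf Let $D_i=b_i\otimes b_i-V/n$ and $\Delta=nE_0\|b_1\|^4$. By (\ref{lev}) it suffices to bound each expectation by $C\Delta$. The $D_i$ are independent and centered, so the first expectation equals $nE_0\|D_1\|_\HS^2\le\Delta$.

For the second, write $(\widehat V-V)\xi=\sum_{i\ne l}D_ib_l+\sum_iD_ib_i$. Two terms of the first sum are orthogonal in mean square unless they have the same unordered pair of indices. Hence
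\[
E_0\Big\|\sum_{i\ne l}D_ib_l\Big\|^2\le2n^2E_0\|D_1b_2\|^2=2nE_0\,\tr(D_1VD_1)\le2\Delta .
\]
Since $E_0b_1=0$, we have $E_0(D_1b_1)=E_0(\|b_1\|^2b_1)$. Using $\|b_1\|\le C$ and (\ref{bessel}),
\[
E_0\Big\|\sum_iD_ib_i\Big\|^2\le nE_0\|D_1b_1\|^2+\big\|nE_0(\|b_1\|^2b_1)\big\|^2\le C\Delta+\Delta .
\]

For the third, write $\ip{b_i}{\xi}=\|b_i\|^2+\sum_{l\ne i}\ip{b_i}{b_l}$. Given $b_i$, the terms of the sum are independent, centered and bounded by $C\|b_i\|$, and their total variance is at most $\|b_i\|^2$. The conditional fourth moment of the sum is therefore at most $(3+C^2)\|b_i\|^4$. Since also $\|b_i\|^8\le C\|b_i\|^4$, summing over $i$ finishes the proof. \epf

\subsection*{Proof of Theorem \ref{thm-lin}}

Parametrize $f_*+\HH_1$ by $f=f_*+\Omega_n^{-1/2}w$ with $w\in\HH_1$. Up to a term free of $w$, $l_n(f)$ equals
\[
L(w)=\sum_{i=1}^n\log(1+\ip{b_i}{w})-\frac12\ip{w}{(I-V)w}-\ip{\zeta_n}{w},\qquad
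\zeta_n=\Omega_n^{-1/2}(f_*-\one).
\]
Its maximizer is $\widehat w=\Omega_n^{1/2}(\widehat f-f_*)$, and the first claim is that $\|\widehat w-\xi\|=o_p(1)$. We proceed in three steps.

In {\it Step 1}, we bound the gradient at $\xi$. Let $x_i=\ip{b_i}{\xi}$. By Lemma \ref{lem-mom}, $\sum_ix_i^4=o_p(1)$, so $\max_i|x_i|=o_p(1)$; also $\|\widehat V\|_\op\le1+o_p(1)$. The identity
\begin{equation}\label{geom}
\frac1{1+x}=1-x+\frac{x^2}{1+x}
\end{equation}
gives
\[
\nabla L(\xi)=\sum_i\frac{b_i}{1+x_i}-(I-V)\xi-\zeta_n=(V-\widehat V)\xi+\sum_i\frac{x_i^2}{1+x_i}\,b_i-\zeta_n .
\]
The first term is $o_p(1)$ by Lemma \ref{lem-mom}, the second by (\ref{bessel}), and the third by (\ref{strong}).

In {\it Step 2}, we bound the Hessian, which is given by
\[
-\nabla^2L(w)=\sum_i\frac{b_i\otimes b_i}{(1+\ip{b_i}{w})^2}+I-V .
\]
Since $|\ip{b_i}{w}|\le\|\Omega_n^{-1/2}w\|_\infty/c_0$, for any $\delta_n=o_p(1)$ we have, with probability tending to one,
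\begin{equation}\label{hess}
\sup_{w:\,\|\Omega_n^{-1/2}w\|_\infty\le\delta_n}\|\nabla^2L(w)+I\|_\op\le C\delta_n\|\widehat V\|_\op+\|\widehat V-V\|_\op=o_p(1).
\end{equation}
On the ball $\|w-\xi\|\le\rho_n^{-1/2}$, Lemma \ref{lem-lev} gives
\[
\|\Omega_n^{-1/2}w\|_\infty\le C\|R_n\xi\|_\WW+C\rho_n^{1/2}=o_p(1).
\]
So (\ref{hess}) applies on this ball, whose radius tends to infinity.

In {\it Step 3}, we use concavity. Fix $\epsilon>0$. By Steps 1 and 2 and Taylor's theorem, $L(w)-L(\xi)=-\epsilon^2/2+o_p(1)$ uniformly on the sphere $\|w-\xi\|=\epsilon$. When this difference is negative on the whole sphere, the maximizer of the concave function $L$ lies inside it. Thus $\|\widehat w-\xi\|=o_p(1)$. Finally,
\begin{equation}\label{weak-cons}
\|\widehat f-f_*\|_\WW\le\|R_n\xi\|_\WW+\rho_n\|\widehat w-\xi\|=O_p(\rho_n),
\end{equation}
and Lemma \ref{lem-emb} gives the second claim. \epf

\subsection*{Proof of Theorem \ref{thm-inf}}

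Write $\sigma_n=\sigma_n(T_n)$. The vector $e=\Omega_n^{-1/2}t_n/\sigma_n$ has norm one, and $Z_n=\ip e\xi$. Since $T_n(f_*)=T_n(f_0)$, Theorem \ref{thm-lin} gives
\[
\{T_n(\widehat f)-T_n(f_0)\}/\sigma_n=\ip{e}{\widehat w}=Z_n+o_p(1).
\]
The variance of $Z_n$ is
\begin{equation}\label{gamma}
\gamma_n^2=\ip e{Ve}=nE_0(Au_n)^2=1-\|u_n\|^2 .
\end{equation}
Its summands are bounded by $C\rho_n\to0$. The normal limits follow from Lindeberg's theorem if $\gamma>0$, and from Chebyshev's inequality if $\gamma=0$.

Next, $\Omega_n^{-1/2}\widehat\Omega\,\Omega_n^{-1/2}=-\nabla^2L(\widehat w)$. By (\ref{hess}),
\[
\widehat\sigma^2(T_n)/\sigma_n^2=\ip{e}{\{-\nabla^2L(\widehat w)\}^{-1}e}=1+o_p(1).
\]

In the supremum defining $\LR(T_n)$ we may restrict $f$ to $f_*+\HH_1$, because a component in $\HH_0$ only increases the penalty. The constraint then reads $\ip ew=0$. By Step 2 above,
\[
2\{L(\widehat w)-L(w)\}=\{1+o_p(1)\}\|w-\widehat w\|^2
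\]
uniformly for $\|w-\widehat w\|\le\rho_n^{-1/2}/2$. By concavity, the left side is at least $\{1+o_p(1)\}/(4\rho_n)$ outside this ball. The distance from $\widehat w$ to the hyperplane $\ip ew=0$ is $|\ip e{\widehat w}|=O_p(1)$. Hence $\LR(T_n)=Z_n^2+o_p(1)$.

For the coverage statements, choose $T_n$ that attains the infimum within $1/n$. Then pass to a subsequence along which the lower limit is attained and $\gamma_n$ converges. \epf

\subsection*{Proof of Theorem \ref{thm-mm}}

Let $f=f_0+v\in\cF_n(B)$. By (\ref{sup-bound}), $\|v\|_\infty\le C\rho_n(1+B^2)^{1/2}\to0$, so $f$ is positive for large $n$. The likelihood ratio $\prod_i\{1+Av(Y_i)\}$ has second moment at most $e^{B^2}$ under $P_0$. By the Cauchy--Schwarz inequality, a statistic that is $o_p(1)$ under $P_0$ is therefore $o_p(1)$ uniformly over $\cF_n(B)$.

The loss is bounded and Lipschitz. For the upper bound it thus suffices, by Theorem \ref{thm-inf}, to bound $E_f\{Z_n-T_n(v)/\sigma_n\}^2$. We have
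\[
E_fZ_n=nE_0(Au_n\,Av),\qquad T_n(v)/\sigma_n=\ip{u_n}{\Omega_nv}=\ip{u_n}{v}+nE_0(Au_n\,Av).
\]
So the squared bias is at most $\|u_n\|^2$. The variance is at most $(1+\|v\|_\infty/c_0)\gamma_n^2$. By (\ref{gamma}), their sum is at most $1+o(1)$, uniformly over $\cF_n(B)$.

For the lower bound we use a hardest one-dimensional subfamily, as in Donoho (1994), and two published results.
\begin{itemize}
\item[(i)] If a sequence of experiments converges weakly, and the loss is bounded and continuous on a compact decision space, then the lower limit of the minimax risks is at least the minimax risk in the limit experiment (Le Cam 1986, Chapter 7).
\item[(ii)] The minimax quadratic risk for $\theta\in[-m,m]$, based on one $N(\theta,\gamma^{-2})$ observation, is at least $0.8/(\gamma^2+m^{-2})$ (Donoho et al.\ 1990).
\end{itemize}
Pass to a subsequence along which the lower limit is attained and $\gamma_n\to\gamma$. Put $m=(1-\gamma^2+B^{-2})^{-1/2}\le B$. By (\ref{gamma}), for large $n$ we have $f_0+\theta u_n\in\cF_n(B)$ for all $|\theta|\le m$. Also $T_n(f_0+\theta u_n)=T_n(f_0)+\theta\sigma_n$. Since $\max_i|Au_n(Y_i)|\le C\rho_n$ and $\sum_iAu_n(Y_i)^2=\ip e{\widehat Ve}=\gamma^2+o_p(1)$,
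\[
\sum_i\log\{1+\theta Au_n(Y_i)\}=\theta Z_n-\theta^2\gamma^2/2+o_p(1).
\]
These subfamilies therefore converge to the experiment in (ii) if $\gamma>0$. If $\gamma=0$ they converge to the experiment with no data, whose minimax risk is $m^2$. Projecting an estimator of $\theta$ onto $[-m,m]$ does not increase its loss, and makes the truncation at $4B^2$ inactive. By (i), the lower limit is at least $0.8/(\gamma^2+m^{-2})=0.8/(1+B^{-2})$. \epf

\subsection*{Proof of Theorem \ref{thm-eff}}

By (\ref{sigma}), $n\sigma_n^2(T)=\sup_vT(v)^2/\{E_0(Av)^2+\|v\|^2/n\}$, which increases to $\sigma_*^2(T)$. On $L_2(P_0)$ define
\[
\Pi_n=nA\Omega_n^{-1}A^*=nAA^*(I+nAA^*)^{-1}.
\]
These operators are contractions whose values are centered functions. By the spectral theorem, $\Pi_n\phi\to\Pi\phi$ for every $\phi\in L_2(P_0)$.

(a) Here $t=A^*\psi_T$. Let $r$ denote the vector whose norm is bounded in the first claim of Theorem \ref{thm-lin}. Then
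\begin{equation}\label{eff-exp}
\Big|\sqrt n\{T(\widehat f)-T(f_0)\}-\frac1{\sqrt n}\sum_i\Pi_n\psi_T(Y_i)\Big|=\sqrt n\,|T(r)|\le\sigma_*(T)\|r\|_n=o_p(1).
\end{equation}
The function $\Pi_n\psi_T-\psi_T$ is centered and tends to zero in $L_2(P_0)$, which gives the expansion. The other two claims follow from Theorem \ref{thm-inf} and $n\sigma_n^2(T)\to\sigma_*^2(T)$.

(b) Here $\sqrt n\,\sigma_n(T)\to\infty$. A uniformly root-$n$ consistent estimator would have $\mathcal R_{n,B}\to0$, contrary to Theorem \ref{thm-mm}.

(c) The entropy condition implies that $\sigma_*(T)$ is bounded on $\cT_0$. So (\ref{eff-exp}) is uniform over $\cT_0$, and it suffices to study the linear process
\[
\phi\mapsto\frac1{\sqrt n}\sum_i\Pi_n\phi(Y_i)=\sum_i\big\langle b_i,\ \sqrt n\,E_0\{\phi(Y_1)b_1\}\big\rangle ,
\]
whose paths are continuous on $L_2(P_0)$. By (\ref{bessel}), its variance is at most $E_0\phi^2$ and its summands are bounded by $C(E_0\phi^2)^{1/2}$. By Bernstein's inequality, its increments have Orlicz norm, for the function $e^x-1$, at most $C$ times the $L_2(P_0)$ distance. Theorem 2.2.4 of van der Vaart and Wellner (1996) then bounds its expected modulus of continuity at distance $\delta$, on $\{\psi_T:T\in\cT_0\}$, by
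\[
C\int_0^\tau\log\{1+N(\epsilon/2)\}\,d\epsilon+C\delta\log\{1+N(\tau/2)^2\}
\]
for every $\tau>0$. This bound is free of $n$ and gives asymptotic equicontinuity. The finite-dimensional laws converge by (a). \epf

\subsection*{Proof of Theorem \ref{thm-par}}

Changing the reference value adds to $l_n$ a term free of $(\beta,f)$, and does not alter the derivatives of $\log m_\beta$. We may therefore take it to be $\beta_0$, so that $m_{\beta_0}=1$. All earlier notation refers to the model with $\beta=\beta_0$. In particular $\widehat f$ maximizes $l_n(\beta_0,\cdot)$, and $f_*=f_0$ by Condition 4.

Write $\dot\kappa_yu=\int\partial_\beta m_{\beta_0}(y,z)u(z)\kappa_y(dz)$, so that $\dot\ell=\dot\kappa f_0/p_0$. Near $\beta_0$ we have $m_\beta\le\exp(C|\beta-\beta_0|G)$. Condition 3 thus allows us to differentiate under the integral in the identities $\int p_{\beta,f_0}d\nu=1$ and $\int p_{\beta,u}d\nu=0$, $u\in\WW$. With $I_0=E_0(\dot\ell\dot\ell^\top)$, this gives
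\begin{equation}\label{bart}
E_0\dot\ell=0,\qquad E_0\,\partial_\beta^2\log p_{\beta_0,f_0}=-I_0,\qquad E_0(\dot\kappa u/p_0)=0\quad\mbox{for }u\in\WW .
\end{equation}

We need one more lemma. Put $\widehat x_i=\ip{b_i}{\widehat w}$, so that $p_{\widehat f}(Y_i)=p_0(Y_i)(1+\widehat x_i)$.

\begin{lemma}\label{lem-wt}
Let $\chi(Y)$ be a centered random element of a separable Hilbert space, with $E_0\|\chi\|^4<\infty$. Then $\|\sum_i\chi(Y_i)/(1+\widehat x_i)\|=O_p(\sqrt n)$. If $\chi$ is real valued, then
\[
\sum_i\frac{\chi(Y_i)}{1+\widehat x_i}=\sum_i(\chi-\Pi\chi)(Y_i)+o_p(\sqrt n).
\]
\end{lemma}

\pf Let $\chi_i=\chi(Y_i)$, $\widehat\Gamma=\sum_i\chi_i\otimes b_i$ and $\Gamma=E_0\widehat\Gamma$. By (\ref{geom}),
\[
\sum_i\frac{\chi_i}{1+\widehat x_i}=\sum_i\chi_i-\Gamma\xi-\Gamma(\widehat w-\xi)-(\widehat\Gamma-\Gamma)\widehat w+\sum_i\frac{\chi_i\widehat x_i^2}{1+\widehat x_i}.
\]
We show that the last three terms are $o_p(\sqrt n)$. Applying (\ref{bessel}) to each coordinate of $\chi$ gives $\|\Gamma\|_\HS^2\le nE_0\|\chi\|^2$, which handles the first of them. For the second, (\ref{lev}) gives
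\[
E_0\|\widehat\Gamma-\Gamma\|_\HS^2\le(nE_0\|\chi\|^4)^{1/2}(nE_0\|b_1\|^4)^{1/2}=o(\sqrt n)
\]
and $\|\widehat w\|^2=O_p(1+\tr V)=o_p(\sqrt n)$. For the third, note that $\sum_i(\widehat x_i-x_i)^2\le\|\widehat V\|_\op\|\widehat w-\xi\|^2=o_p(1)$. Hence $\sum_i\widehat x_i^4=o_p(1)$, and the Cauchy--Schwarz inequality applies.

Both $\sum_i\chi_i$ and $\Gamma\xi$ have mean squared norm at most $nE_0\|\chi\|^2$. For real $\chi$ we have $\Gamma\xi=\sum_i\Pi_n\chi(Y_i)$, and $\Pi_n\chi\to\Pi\chi$ in $L_2(P_0)$. \epf

The rest of the proof has four steps.

In {\it Step 1}, we study the score $U(f)=\partial_\beta l_n(\beta_0,f)=\sum_i\dot\kappa_{Y_i}f/p_f(Y_i)$ at $\widehat f$. Let $\Lambda(u)=\sum_i\dot\kappa_{Y_i}u/p_{\widehat f}(Y_i)$. Each coordinate of $u\mapsto\dot\kappa_yu/p_0(y)$ is represented by an element of $\WW$ of norm at most $CG(y)$, and this element is centered by (\ref{bart}). Lemma \ref{lem-wt} and (\ref{sup-bound}) give, uniformly in $u\in\HH$,
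\begin{equation}\label{cross}
|\Lambda(u)|\le O_p(\sqrt n)\|u\|_\WW\le o_p(\sqrt n)\|u\|_n .
\end{equation}
Use the first inequality in (\ref{cross}) together with (\ref{weak-cons}), and apply Lemma \ref{lem-wt} to each coordinate of $\dot\ell$. We obtain
\begin{equation}\label{score}
U(\widehat f)=\sum_i\frac{\dot\ell(Y_i)}{1+\widehat x_i}+\Lambda(\widehat f-f_0)=\sum_i\widetilde\ell(Y_i)+o_p(\sqrt n).
\end{equation}

In {\it Step 2}, we expand the derivative of $l_n$ around $(\beta_0,\widehat f)$. Fix any sequence $\delta_n\to0$. All remainders in this step are uniform over $u\in\HH$, $g\in\RR^q$, and $(\beta,f)$ with $f\in\cC$ and $|\beta-\beta_0|+\|f-f_0\|_\infty\le\delta_n$. By enlarging $\delta_n$, we may assume that this convex set contains $(\beta_0,\widehat f)$ with probability tending to one. Put $\eta=\beta-\beta_0$ and $v=f-\widehat f$, so that $\|v\|_\infty=o_p(1)$. We write $\partial_f(\cdot)[u]$ for the derivative in $f$ in the direction $u$.

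We have
\[
\partial_fU(f)[u]=\sum_i\frac{\dot\kappa_{Y_i}u}{p_f(Y_i)}-\sum_i\frac{p_0(Y_i)\,\dot\kappa_{Y_i}f}{p_f(Y_i)^2}\,Au(Y_i).
\]
The first sum differs from $\Lambda(u)$ by at most $C\|u\|_\infty\sum_iG(Y_i)|Av(Y_i)|$. The second differs from $\sum_i\dot\ell(Y_i)Au(Y_i)$ by at most $C\delta_n\sum_iG(Y_i)|Au(Y_i)|$. Since $\sum_iAu(Y_i)^2\le\|\widehat V\|_\op\|u\|_n^2$, the Cauchy--Schwarz inequality gives $\sum_iG(Y_i)|Au(Y_i)|\le O_p(\sqrt n)\|u\|_n$, and likewise for $v$.

For each coordinate of $\dot\ell$, the vector $\sum_i\dot\ell(Y_i)b_i$ differs from its mean by $O_p(\sqrt n\rho_n)$ in norm, because $\|b_i\|\le C\rho_n$. Hence $\sum_i\dot\ell(Y_i)Au(Y_i)=nE_0(\dot\ell Au)+o_p(\sqrt n)\|u\|_n$. Together with (\ref{cross}), these bounds give
\begin{equation}\label{dU}
\partial_fU(f)[u]=-nE_0(\dot\ell Au)+o_p(\sqrt n)\|u\|_n+O_p(\sqrt n)\|u\|_\infty\|v\|_n .
\end{equation}
Integrating (\ref{dU}) with $u=v$ along the segment from $\widehat f$ to $f$ yields
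\begin{equation}\label{Uf}
U(f)=U(\widehat f)-nE_0(\dot\ell Av)+o_p(\sqrt n)\|v\|_n .
\end{equation}

Consider the probability measure proportional to $m_\beta f\,d\kappa_y$. The $\beta$-derivatives of $\log p_{\beta,f}(y)$ are polynomials in the moments, under this measure, of the derivatives of $\log m_\beta$. Also $\partial_f\log p_{\beta,f}(y)[u]$ is the mean of $u/f$ under this measure. Therefore
\[
|\partial_\beta^3\log p_{\beta,f}|\le CG^3,\qquad|\partial_\beta^2\partial_f\log p_{\beta,f}[u]|\le CG^2\|u\|_\infty .
\]
By Taylor's theorem in $\beta$, the law of large numbers and (\ref{bart}),
\begin{align}
\partial_\beta l_n(\beta,f)&=U(f)-nI_0\eta+o_p(n)|\eta|,\label{dbeta}\\
\partial_fl_n(\beta,f)[u]&=\partial_fl_n(\beta_0,f)[u]+\eta^\top\partial_fU(f)[u]+O_p(n)|\eta|^2\|u\|_\infty .\label{df}
\end{align}
Finally, $\partial_fl_n(\beta_0,\widehat f)=0$ and (\ref{hess}) give
\begin{equation}\label{df0}
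\partial_fl_n(\beta_0,f)[u]=-\ip{u}{\Omega_nv}+o_p(1)\|u\|_n\|v\|_n .
\end{equation}

Define a bilinear form on $\RR^q\times\HH$ by
\[
\mathcal Q(\eta,v;g,u)=nE_0\{(\eta^\top\dot\ell+Av)(g^\top\dot\ell+Au)\}+\ip vu ,
\]
and let $\mathcal N(\eta,v)=\mathcal Q(\eta,v;\eta,v)^{1/2}$. Since $Av$ lies in the tangent space, $\mathcal N(\eta,v)^2\ge n\eta^\top\widetilde I\eta$. By the triangle inequality, $|\mathcal N(\eta,v)-\|v\|_n|\le C\sqrt n|\eta|$. So, by Condition 4, $\mathcal N(\eta,v)$ is equivalent to $\sqrt n|\eta|+\|v\|_n$, with constants free of $n$. Combining (\ref{dU})--(\ref{df0}), the derivative of $l_n$ at $(\beta,f)$ in the direction $(g,u)$ equals
\begin{equation}\label{grad}
g^\top U(\widehat f)-\mathcal Q(\eta,v;g,u)+o_p(1)\,\mathcal N(\eta,v)\,\mathcal N(g,u)+O_p(1)\,\mathcal N(\eta,v)^2\|u\|_\infty .
\end{equation}
Take the radial direction $(g,u)=(\eta,v)$. By (\ref{score}) and $\|v\|_\infty=o_p(1)$, the derivative in this direction is
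\begin{equation}\label{radial}
O_p(1)\,\mathcal N(\eta,v)-\{1+o_p(1)\}\,\mathcal N(\eta,v)^2 .
\end{equation}

In {\it Step 3}, we prove existence. Choose $\tau_n\to\infty$ with $\tau_n(\rho_n+n^{-1/2})\to0$. By (\ref{sup-bound}), with probability tending to one the ball $\mathcal N(\eta,v)\le\tau_n$ lies in a set of the kind used in Step 2. This ball is weakly compact. On it, weak convergence of $v$ implies uniform convergence, by Lemma \ref{lem-emb}, and the penalty is weakly lower semicontinuous. Hence $l_n$ attains its maximum over the ball. With probability tending to one, the radial derivative (\ref{radial}) is negative on the whole boundary. The maximizer is then an interior point, and it is a consistent root.

In {\it Step 4}, let $(\widetilde\beta,\widetilde f)$ be any consistent root, with $\eta=\widetilde\beta-\beta_0$ and $v=\widetilde f-\widehat f$. Step 2 applies to it for a suitable $\delta_n\to0$. Since (\ref{radial}) vanishes, $\mathcal N(\eta,v)=O_p(1)$. By (\ref{sup-bound}), the vanishing of (\ref{grad}) now gives
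\[
\mathcal Q(\eta,v;g,u)=g^\top U(\widehat f)+o_p(1)\,\mathcal N(g,u)
\]
uniformly in $(g,u)$. Taking $g=0$ gives
\begin{equation}\label{v-exp}
\|v+n\Omega_n^{-1}A^*(\dot\ell^\top\eta)\|_n=o_p(1).
\end{equation}
Taking $u=0$ gives $nI_0\eta+nE_0(\dot\ell Av)=U(\widehat f)+o_p(\sqrt n)$. Since $|nE_0(\dot\ell Ar)|\le C\sqrt n\|r\|_n$ for all $r\in\HH$, we may substitute (\ref{v-exp}) to get
\[
nE_0\{\dot\ell(\dot\ell-\Pi_n\dot\ell)^\top\}\eta=U(\widehat f)+o_p(\sqrt n).
\]
The expectation tends to $\widetilde I$, so (\ref{score}) gives the expansion of $\widetilde\beta$. If $\sigma_*(T)<\infty$, then (\ref{v-exp}) also gives
\[
\sqrt n\,T(v)=-E_0(\psi_T\Pi_n\dot\ell^\top)\sqrt n\,\eta+o_p(1)=-E_0(\psi_T\dot\ell^\top)\sqrt n\,\eta+o_p(1).
\]
Adding the expansion of $T(\widehat f)$ from Theorem \ref{thm-eff}(a) completes the proof. \epf

\subsection*{Proof of Corollary \ref{cor}}

Let $\delta>0$ be a lower bound for the conditional probability of a complete observation. Keeping only the complete observations, we find, for some $c>0$,
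\[
E_0(Av)^2\ge\delta\,E\int\frac{\{\balpha^\top v(x)\}^2}{\balpha^\top f_0(x)}\,dx\ge c\|v\|_{L_2}^2 .
\]
Thus $f$ is identifiable. For $T(f)=\int\phi^\top f$, the map $\phi\mapsto\psi_T$ is linear and satisfies $E_0\psi_T^2\le\|\phi\|_{L_2}^2/c$. The indicators of lower orthants have $L_2$ covering numbers polynomial in $1/\epsilon$, so Theorem \ref{thm-eff}(c) applies to the cdfs. The cdf values that are constant on $\cC$ are estimated without error.

By (\ref{A-bound}) and Lemma \ref{lem-emb}, the $m$th eigenvalue of $A^*A$ is $O(m^{-2s/d})$. Hence $\tr V\le\sum_m\min(1,Cnm^{-2s/d})=O(n^{d/(2s)})$, and
\[
cn\|\widehat f-f_0\|_{L_2}^2\le\|\widehat w\|^2=O_p(1+\tr V)=O_p(n^{d/(2s)}).
\]
This is the stated rate. \epf

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). {\it Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
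\item Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. {\it Ann. Statist.} {\bf 18}, 1676--1695.
\item de Montricher, G. F., Tapia, R. A. and Thompson, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. {\it Ann. Statist.} {\bf 3}, 1329--1348.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.} {\bf 22}, 238--270.
\item Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. {\it Ann. Statist.} {\bf 18}, 1416--1437.
\item Du Roy de Chaumaray, M., Levine, M. and Marbac, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.
\item Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. {\it Ann. Statist.} {\bf 23}, 199--220.
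\item Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. {\it Ann. Statist.} {\bf 27}, 627--674.
\item Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. {\it Biometrika} {\bf 58}, 255--277.
\item Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.
\item Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. {\it Ann. Statist.} {\bf 37}, 2278--2300.
\item Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. {\it Ann. Statist.} {\bf 39}, 2626--2657.
\item Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. {\it Ann. Statist.} {\bf 10}, 937--942.
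\item Ma, Y., Hart, J. D. and Carroll, R. J. (2011). Density estimation in several populations with uncertain population membership. {\it J. Amer. Statist. Assoc.} {\bf 106}, 1180--1192.
\item Ma, Y. and Wang, Y. (2012). Efficient distribution estimation for data with unobserved sub-population identifiers. {\it Electron. J. Stat.} {\bf 6}, 710--737.
\item Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. {\it J. Amer. Statist. Assoc.} {\bf 95}, 449--465.
\item Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. {\it Probab. Theory Related Fields} {\bf 138}, 411--449.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. {\it Ann. Statist.} {\bf 16}, 356--366.
\item Qin, J., Garcia, T. P., Ma, Y., Tang, M.-X., Marder, K. and Wang, Y. (2014). Combining isotonic regression and EM algorithm to predict genetic risk under monotonicity constraint. {\it Ann. Appl. Stat.} {\bf 8}, 1182--1208.
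\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\it Stat. Med.} {\bf 16}, 285--319.
\item Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. {\it Ann. Statist.} {\bf 41}, 2608--2638.
\item Shen, X. (1997). On methods of sieves and penalization. {\it Ann. Statist.} {\bf 25}, 2555--2591.
\item van der Laan, M. J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. {\it Ann. Statist.} {\bf 24}, 596--627.
\item van der Vaart, A. W. (1991). On differentiable functionals. {\it Ann. Statist.} {\bf 19}, 178--204.
\item van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. {\it Ann. Statist.} {\bf 24}, 862--878.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
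\item Wahba, G. (1983). Bayesian ``confidence intervals'' for the cross-validated smoothing spline. {\it J. Roy. Statist. Soc. Ser. B} {\bf 45}, 133--150.
\item Wang, Y., Garcia, T. P. and Ma, Y. (2012). Nonparametric estimation for censored mixture data with application to the Cooperative Huntington's Observational Research Trial. {\it J. Amer. Statist. Assoc.} {\bf 107}, 1324--1338.
\item Yu, T., Li, P. and Qin, J. (2014). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. arXiv:1407.3152. Published in {\it Electron. J. Stat.} {\bf 13} (2019), 4035--4078.
\end{list}
}

\end{document}
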